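# Undecidability of Optimality and Duality in Continuous-Time Linear Programming with Constant Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bellman's bottleneck problem, the linear continuous-time program with constraints $Bz(t)\le c+K\int_0^t z$ and $z\ge0$, for constant rational data on $[0,1]$. We show that it can carry out an infinite computation. As a result, the optimal values of feasible problems with explicit bounds on the variables are exactly the upper semicomputable reals, and no algorithm approximates the value from the data. Under Tyndall's nonnegativity hypotheses, it is still undecidable whether the value reaches a given rational number. Under a uniform Mangasarian–Fromovitz condition, it is undecidable whether the origin is a KKT point. Without a constraint qualification, neither the existence of multipliers nor the absence of a duality gap is semidecidable. Finally, there is no exact theorem of the alternative in which the alternative system is computable, has the same form, and is solved in bounded functions or in measures.

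**Keywords.** Continuous-time programming, Bottleneck problem, KKT conditions, Constraint qualification, Duality, Undecidability.

## 1 Introduction

Continuous-time programming began with the bottleneck problem of Bellman [5], a linear program in which the resources available at each instant depend on earlier production. Tyndall [23] proved strong duality under nonnegativity assumptions. Levinson [14] and Grinold [10] enlarged this class, and Hanson and Mond [11] treated nonlinear objectives. Zalmai [25] proposed a continuous-time Gordan theorem, and Brandão et al. [6] studied optimality conditions for Lipschitz data. The paper [26], which is our starting point, uses that Gordan theorem to derive KKT conditions for pointwise constraints, under a Mangasarian–Fromovitz qualification expressed by convexificators. It names duality as a subject for further work. Arutyunov et al. [2] showed that such theorems of the alternative need a regularity assumption, and the search for weaker qualifications continues [16].

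A parallel effort has sought a simplex method for continuous time (see [1, 17]). It has succeeded for *separated* problems, in which each constraint involves either the variables or their integrals, but not both. For these, under suitable assumptions on the data, Pullan [18] proved strong duality and Weiss [24] gave a finite algorithm. Shindin and Weiss [21] obtained strong duality in measures for a related class under a Slater-type condition. Three questions lie behind this literature. Can the general bottleneck problem be solved by an algorithm? Is there a checkable qualification that is necessary and sufficient for strong duality? Is there a theorem of the alternative that needs no qualification, as Ramana [19] found for semidefinite programming?

Our purpose is to answer these questions negatively, already for constant rational data on $[0,1]$.

- The value of a feasible problem with bounded variables cannot be approximated by an algorithm, and it can be an uncomputable number (Theorem 2).
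- Exact solution remains impossible in Tyndall's class (Theorem 3).
- The KKT conditions remain undecidable under a uniform Mangasarian–Fromovitz qualification (Theorem 4).
- No semidecidable condition on the data characterizes strong duality (Theorem 5).
- Infeasibility cannot be characterized by the solvability, in bounded functions or in measures, of computably associated systems of the same form (Theorem 6).

To our knowledge, the closest earlier results concern reachability for linear systems. Fijalkow et al. [8] proved undecidability in discrete time for a nonconvex control set. For convex polytopes they proved hardness relative to an open problem on linear recurrences. Dantam and Pouly [7] studied continuous time without state constraints and decided special cases. Here the feasible set is convex, the horizon is finite, and the undecidability is unconditional.

Several ingredients of our proof are known. Accumulating switching times go back to Fuller [9], and to Robbins [20] for state constraints. Asarin and Maler [3] used them for infinite computations in discontinuous systems. Storing a counter $\kappa$ as $2^{-\kappa}$ is standard for hybrid automata [12]. Splitting a state among transitions and recording its moments follows Balas [4] and Lasserre et al. [13]. The new point is that constant linear inequalities can force both the accumulating clock and the exactness of this convex relaxation.

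The paper is organized as follows. Section 2 fixes the notation, recalls the facts we use, and constructs the clock and the simulation. Section 3 contains the main results, and Section 4 discusses their scope.

## 2 Notations and Preliminaries

Inequalities between vectors or matrices are componentwise, $\mathbf 1$ is a vector of ones, and $\alpha^\pm=\max\{\pm\alpha,0\}$ is taken entrywise. For $B,K\in\mathbb Q^{m\times n}$, put

$$Az(t)=Bz(t)-K\int_0^t z(\sigma)\,d\sigma,\qquad A^*w(t)=B^{T}w(t)-K^{T}\int_t^1 w(\sigma)\,d\sigma .$$

Given $a\in\mathbb Q^n$ and $c\in\mathbb Q^m$, the bottleneck problem and its dual are

$$\text{(P)}\qquad \max\int_0^1\langle a,z\rangle\,dt\quad\text{s.t.}\quad Az(t)\le c,\ \ z(t)\ge0\ \text{ a.e.},\quad z\in L^\infty_n[0,1],$$

$$\text{(D)}\qquad \min\int_0^1\langle c,w\rangle\,dt\quad\text{s.t.}\quad A^*w(t)\ge a,\ \ w(t)\ge0\ \text{ a.e.},\quad w\in L^1_m[0,1].$$

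The supremum in (P) is denoted by $\operatorname{val}(P)$, and equals $-\infty$ if (P) is infeasible. The infimum in (D) is $\operatorname{val}(D)$. We call the constraints of (P) a *bottleneck system*. A system or problem is *boxed* if, for some $M>0$, its rows include $z_j(t)\le M$ for every $j$.

Call $z\in L^\infty_n$ *$\varepsilon$-feasible* if $z\ge0$ and $Az\le c+\varepsilon\mathbf 1$ a.e. Fubini's theorem gives $\int\langle w,Az\rangle=\int\langle A^*w,z\rangle$. Hence every $\varepsilon$-feasible $z$ and every dual feasible $w$ satisfy

$$\int_0^1\langle a,z\rangle\,dt\le\int_0^1\langle c,w\rangle\,dt+\varepsilon\int_0^1\langle\mathbf 1,w\rangle\,dt. \tag{1}$$

A *KKT multiplier* at a feasible $z$ is a dual feasible $w$ with

$$\langle w,c-Az\rangle=\langle A^*w-a,z\rangle=0\quad\text{a.e.}$$

Equivalently, $z$ and $w$ have the same objective value. Both are then optimal.

**Theorem 1.** ([23]) *Suppose that $B,K,c\ge0$ and that no column of $B$ is zero. Then* (P) *and* (D) *have bounded optimal solutions, and their values are equal.*

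Next we recall some notions of computability from [22].

- A set of finite objects is *semidecidable* if some algorithm halts exactly on its elements.
- A set is $\Sigma^0_2$ if it has the form $\{N:\ (N,M)\notin E\text{ for some }M\in\mathbb N\}$ with $E$ semidecidable.
- A real $\alpha$ is *upper semicomputable* if $\{\gamma\in\mathbb Q:\gamma>\alpha\}$ is semidecidable. Some such reals are not computable.

Let $(W_N)$ be the standard enumeration of the semidecidable subsets of $\mathbb N$, and put

$$H=\{N:W_N\ne\emptyset\},\qquad \mathrm{Fin}=\{N:W_N\text{ is finite}\}.$$

**Proposition 1.** ([22]) *The complement of $H$ is not semidecidable. The set $\mathrm{Fin}$ is $\Sigma^0_2$-complete, and its complement is not $\Sigma^0_2$.*

The following is an effective form of a standard separation argument.

**Proposition 2.** *Let* (P) *be boxed. If it is feasible, its maximum is attained. For $\gamma\in\mathbb Q$, we have $\operatorname{val}(P)<\gamma$ if and only if some vector $w$ of rational polynomials is dual feasible with $\int\langle c,w\rangle<\gamma$. In particular, $\operatorname{val}(P)=\operatorname{val}(D)$, and the relation $\operatorname{val}(P)<\gamma$ is semidecidable for boxed problems.*

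*Proof.* The feasible set is closed, convex and bounded in $L^2_n$, which gives attainment. The "if" part follows from (1).

Suppose that $\operatorname{val}(P)<\gamma$, and let $Z=\{z:0\le z\le M\mathbf 1\}$. The set

$$C=\Big\{\Big(Az-c,\ \gamma-\int\langle a,z\rangle\Big):z\in Z\Big\}\subset L^2_m\times\mathbb R$$

is convex and weakly compact, and it misses the closed cone of nonpositive pairs. So some linear functional $(w,\alpha)\ge0$ has a positive infimum on $C$. Since $C$ is bounded, this persists under small perturbations of $(w,\alpha)$. We may therefore assume that $\alpha=1$ and that $w$ consists of rational polynomials positive on $[0,1]$. Minimizing over $Z$ gives

$$\int\langle c,w\rangle+M\sum_j\int(a-A^*w)_j^+<\gamma .$$

To the component of $w$ belonging to the row $z_j\le M$, add a rational polynomial slightly larger than the continuous function $(a-A^*w)_j^+$. The result is dual feasible and has value below $\gamma$.

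Finally, such vectors $w$ can be enumerated, and their feasibility can be tested by Sturm's theorem. ∎

It is convenient to build our examples as *control systems*. Such a system has a Lipschitz state $x$ with a rational initial value $x^0$, a bounded measurable control $u\ge0$, and constraints

$$G_0x+G_1\dot x+G_2u\le g_0\quad\text{a.e. on }[0,1]$$

with constant rational coefficients. Equations are written as pairs of inequalities. The substitution $z=(z',z'',u)\ge0$, $\dot x=z'-z''$ turns it into a bottleneck system with

$$B=(G_1,-G_1,G_2),\qquad K=(-G_0,G_0,0),\qquad c=g_0-G_0x^0. \tag{2}$$

Only $c$ depends on $x^0$, and scaling the rows makes $B$ and $K$ integral. We call the control system *bounded* if its constraints bound all $|\dot x_i|$ and $u_j$ by a constant $M$. In that case we add the rows $z\le M\mathbf 1$. This loses no trajectory and gives a boxed system.

We now construct the clock. For $k\ge0$, put

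$$t_k=1-2^{-k},\qquad I_k=[t_k,t_{k+1}],\qquad h_k=2^{-k-1}.$$

The clock describes five bodies that share one resource and must not cross a wall. With indices modulo 5, its constraints are

$$u_j\ge0,\quad\sum_{j=0}^4u_j=1,\qquad \dot x_j=v_j,\quad \dot v_j=u_{j-2}-6u_{j-1}+8u_j,\quad x_j\ge0. \tag{3}$$

Initially $(x_0,v_0)=(1,-4)$, $(x_1,v_1)=(\frac12,1)$, and the other three pairs are $(0,0)$.

**Lemma 1.** *System* (3) *has exactly one solution on $[0,1]$. For every $k$, it satisfies $u_{k\bmod5}=1$ a.e. on $I_k$.*

*Proof.* We show by induction that every solution has, at time $t_k$,

$$(x_k,v_k)=(4h_k^2,-8h_k),\qquad(x_{k+1},v_{k+1})=(2h_k^2,2h_k), \tag{4}$$

and that the other three pairs vanish there. This holds for $k=0$. Assume it for $k$, and write $h=h_k$. Since $\dot v_k\le8-7(1-u_k)$, two integrations give

$$0\le x_k(t_{k+1})\le4h^2-8h^2+4h^2-7\int_{I_k}(t_{k+1}-t)\,(1-u_k(t))\,dt .$$

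Hence $u_k=1$ a.e. on $I_k$. With $\tau=t-t_k\in[0,h]$, it follows that

$$x_k=4(h-\tau)^2,\qquad x_{k+1}=2h^2+2h\tau-3\tau^2,\qquad x_{k+2}=\tfrac12\tau^2,$$

while the other two bodies remain at rest. At $\tau=h$, the three displayed bodies have states $(0,0)$, $(h^2,-4h)$ and $(h^2/2,h)$. This is (4) for $k+1$.

Conversely, the displayed functions are nonnegative on $[0,h]$. They join to form a solution with $|v_j|\le4$ and $|\dot v_j|\le8$. ∎

The clock lets us impose an inequality on selected intervals only. Let $\ell$ be a linear form in quantities whose bounds imply $\ell\le M_\ell$, where $M_\ell>0$ is rational. By Lemma 1, the constant-coefficient inequality

$$\ell\le M_\ell(1-u_j) \tag{5}$$

says exactly that $\ell\le0$ a.e. on every interval $I_{5k+j}$.

A *program* has counters $\kappa_1,\dots,\kappa_d\in\{0,1,2,\dots\}$, $d\ge2$, and finitely many labels. Each label carries one of the following instructions.

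- Go to $q'$.
- Increase $\kappa_i$ by one and go to $q'$.
- If $\kappa_i=0$, go to $q'$; otherwise decrease $\kappa_i$ by one and go to $q''$.
- Pay the amount $2^{-\kappa_1}$ and go to $q'$.

We call the possible transitions *edges*. A test has two outgoing edges, and every other instruction has one. The starting label $q_0$ carries a plain "go to", and no edge enters it.

On input $N$, the program starts with $\kappa_2=N$ and all other counters zero. It runs forever, with halting represented by an idle loop. We write $q_k$ and $e_k$ for the label and the edge used at step $k$, and $\omega(N)\in[0,\infty]$ for the total amount paid.

**Example 1.** Counter programs can execute any algorithm [15]. Reserving $\kappa_1$ for payments, we obtain the following programs.

(i) The program $\Pi_H$ searches for an element of $W_N$. If it finds one, it pays 1 and then idles. Thus $\omega(N)=1$ for $N\in H$, and $\omega(N)=0$ otherwise.

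(ii) The program $\Pi_F$ pays nothing. It lists $W_N$ without repetition and uses a distinguished edge $e_*$ once for each element.

(iii) Let $\alpha$ be upper semicomputable. The program $\Pi_\alpha$ lists the dyadic rationals in $(0,\lceil\alpha\rceil-\alpha)$. Whenever one exceeds the amount paid so far, it pays the difference in finitely many instalments. Thus $\omega=\lceil\alpha\rceil-\alpha\in[0,1)$.

In the next lemma, step $k$ of a program is executed on $I_{5k}\cup\dots\cup I_{5k+4}$. A number $\xi$ is represented by a multiple of the parabola $(\tau-\xi)^2$. If this parabola is written as a sum of nonnegative quadratics, then every summand has the same double root. This prevents a solution from mixing the two branches of a test.

**Lemma 2.** *For every program there is a bounded control system containing* (3), *whose constraints do not depend on $N$ and whose initial state is a bounded computable function of $N$. It has a state $\nu$ with $\nu(0)=0$, $\dot\nu\ge0$ and $\nu\le1$, and a state $\mu_e$ with $|\mu_e|\le1$ for each edge $e$. Moreover:*

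(a) *Every solution satisfies $\nu(\frac12)\ge\omega(N)$. On $I_{5k+1}$ it has $\mu_{e_k}=32^{-k}$, and $\mu_e=0$ for $e\ne e_k$.*

(b) *If $\omega(N)\le1$, there is a solution with $\nu(1)=\omega(N)$.*

*Proof.* **Encoding.** Let $\theta=1/32$. If the counters before step $k$ are $\kappa_1,\dots,\kappa_d$, put

$$\xi^k=(\xi^k_0,\dots,\xi^k_d)=\tfrac12\theta^{k+1}\,(1,2^{-\kappa_1},\dots,2^{-\kappa_d}).$$

The length of $I_{5k+4}$ is $\theta^{k+1}$, and $0<\xi_i^k<\theta^{k+1}$ for all $i$.

A *block* is a vector $(\mu,p,s,r)\in\mathbb R\times\mathbb R^{d+1}\times\mathbb R^{d+1}\times\mathbb R$. The counters before step $k$, together with a remaining budget $\beta$, are represented by the block

$$b^k(\beta)=\theta^k\big(1,\ \xi^k,\ (\xi^k)^2,\ \beta\xi_0^k\big),$$

where the square is taken componentwise.

For an edge $e$, let $D_e$ be the diagonal matrix whose $i$-th entry, $0\le i\le d$, is $\theta/2$ if $e$ increases $\kappa_i$, is $2\theta$ if $e$ decreases $\kappa_i$, and is $\theta$ otherwise. Let $\pi_e=1$ if $e$ pays, and $\pi_e=0$ otherwise. Define

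$$L_e(\mu,p,s,r)=\theta\big(\mu,\ D_ep,\ D_e^2s,\ \theta(r-\pi_ep_1)\big).$$

If $\omega_k$ denotes the payment at step $k$, then

$$L_{e_k}b^k(\beta)=b^{k+1}(\beta-\omega_k). \tag{6}$$

For a test of $\kappa_i$, we give the zero branch the *guard* $p_i=p_0$ and the other branch the guard $2p_i\le p_0$. Other edges have no guard. Among the edges leaving $q_k$, only $e_k$ admits $p=\xi^k$.

**The system.** Besides the clock and $\nu$, the states are a block $Y_q$ for each label and a block $X_e=(\mu_e,p_e,s_e,r_e)$ for each edge. Initially $Y_{q_0}=b^0(0)$ and all other blocks vanish. At all times we require $\dot\nu\ge0$. We also require that the entries of $X,Y,\nu$ have modulus at most 1, and that all state derivatives have modulus at most 66. By means of (5), we impose condition $(\mathrm C_j)$ below on every interval $I_{5k+j}$.

$(\mathrm C_0)$ $\dot Y=0$.

$(\mathrm C_1)$ $\dot X=0$ and $\dot Y=0$. Each $p_e$ satisfies the guard of $e$, and $0\le r_e\le p_{e,0}$. For each label $q$,

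$$\sum_{e\text{ leaves }q}X_e=Y_q,$$

except that for $q=q_0$ the $r$-component of this equation is replaced by $64\,r_{e_0}\le\nu$.

$(\mathrm C_2)$ $\dot X=0$.

$(\mathrm C_3)$ $\dot X=0$, $\dot Y=0$, and $Y_q=\sum_{e\text{ enters }q}L_eX_e$ for each $q$.

$(\mathrm C_4)$ $\dot Y=0$, and for all $e$ and $i$,

$$\dot\mu_e=0,\qquad\dot p_{e,i}=-\mu_e,\qquad\dot s_{e,i}=-2p_{e,i},\qquad s_{e,i}\ge0 .$$

**Proof of (a).** Take a solution and put $\beta_0=64\,r_{e_0}(t_1)$ and $\beta_{k+1}=\beta_k-\omega_k$. By $(\mathrm C_1)$ and continuity, $\beta_0\le\nu(\frac12)$. We claim that at time $t_{5k}$,

$$Y_{q_k}=b^k(\beta_k),\qquad Y_q=0\quad(q\ne q_k), \tag{7}$$

where for $k=0$ the $r$-component of $Y_{q_0}$ is disregarded. For $k=0$ this is the initial condition.

Assume (7) for $k$. The state $X$ is constant on $[t_{5k+1},t_{5k+4}]$, and in what follows $X_e$ denotes its value there. By $(\mathrm C_4)$, the polynomials

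$$Q_{e,i}(\tau)=s_{e,i}-2p_{e,i}\tau+\mu_e\tau^2$$

are nonnegative on $[0,\theta^{k+1}]$. Since $Y$ is constant on $[t_{5k},t_{5k+2}]$, condition $(\mathrm C_1)$ gives

$$\sum_{e\text{ leaves }q}Q_{e,i}(\tau)=\begin{cases}\theta^k(\tau-\xi_i^k)^2,&q=q_k,\\0,&q\ne q_k.\end{cases}$$

If $e$ leaves a label other than $q_k$, then every $Q_{e,i}$ vanishes identically. Together with $0\le r_e\le p_{e,0}$, this gives $X_e=0$.

If $e$ leaves $q_k$, then $Q_{e,i}$ attains its minimum value zero at the interior point $\xi_i^k$. Therefore $Q_{e,i}=\mu_e(\tau-\xi_i^k)^2$ with $\mu_e\ge0$, that is,

$$p_e=\mu_e\xi^k,\qquad s_e=\mu_e(\xi^k)^2 .$$

For $e\ne e_k$, the guard now forces $\mu_e=0$, and again $X_e=0$.

It follows that $X_{e_k}=b^k(\beta_k)$. For $k=0$, the $r$-component of this equality is the definition of $\beta_0$, since $\xi_0^0=1/64$. The inequality $r_{e_k}\ge0$ gives $\beta_k\ge0$. Conditions $(\mathrm C_3)$ and $(\mathrm C_4)$, together with (6), give (7) for $k+1$.

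This proves the assertion about $\mu_e$. Since all $\beta_k$ are nonnegative, we also obtain $\omega(N)\le\beta_0\le\nu(\frac12)$.

**Proof of (b).** Put $\nu(t)=\omega(N)\min\{2t,1\}$, $\beta_0=\omega(N)$ and $\beta_{k+1}=\beta_k-\omega_k$. Then every $\beta_k$ lies in $[0,1]$. For each $k$ we make three moves.

- On $I_{5k}$, move $X$ affinely to the value with $X_{e_k}=b^k(\beta_k)$ and all other blocks zero.
- On $I_{5k+2}$, move $Y$ affinely to the value (7) for $k+1$.
- On $I_{5k+4}$, let $p_e$ and $s_e$ follow the equations in $(\mathrm C_4)$.

Apart from these moves, the entries of $X$ and $Y$ stay constant. On $I_{5k+4}$, with $\tau=t-t_{5k+4}$, we have $p_{e_k,i}=\theta^k(\xi_i^k-\tau)$ and $s_{e_k,i}=\theta^k(\xi_i^k-\tau)^2$. Hence all five conditions hold.

All entries have modulus at most 1, and those of $X$ have modulus at most $\theta^k$ on $[t_{5k+1},t_{5k+5}]$. The speeds in the three moves are therefore at most

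$$\frac{\theta^{k-1}+\theta^k}{\theta^k/2}=66,\qquad\frac{2\theta^k}{\theta^k/8}=16,\qquad 2,$$

respectively. So the trajectory is Lipschitz on $[0,1]$ and satisfies all the bounds. ∎

## 3 Main Results

In this section, a *family* is a sequence $(P_N)$ of problems whose data are computable from $N$ and which all have the same integer matrices $B$ and $K$. In particular, their size is fixed. The dual of $(P_N)$ is $(D_N)$.

We first determine which numbers occur as optimal values.

**Theorem 2.**

(a) *There is a family of feasible boxed problems with $\operatorname{val}(P_N)=0$ for $N\in H$ and $\operatorname{val}(P_N)=1$ for $N\notin H$. Hence no algorithm computes the value of every feasible boxed problem with error less than $1/2$.*

(b) *A real number is the value of a feasible boxed problem if and only if it is upper semicomputable. In particular, some such problem has an uncomputable value.*

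*Proof.* Take a program with $\omega(N)\le1$ and an integer $\gamma$. Over the system of Lemma 2, maximize

$$\int_0^1\Big(\gamma\sum_{j=0}^4u_j-\dot\nu\Big)dt=\gamma-\nu(1).$$

By (2), this is a boxed problem in which only $c$ depends on $N$. By Lemma 2, it is feasible and has value $\gamma-\omega(N)$.

The program $\Pi_H$ with $\gamma=1$ gives (a), because $H$ is undecidable. The program $\Pi_\alpha$ with $\gamma=\lceil\alpha\rceil$ gives the value $\alpha$. The converse in (b) is contained in Proposition 2. ∎

These problems have no strictly feasible point. We next show that regularity assumptions do not restore exact solvability. Add the constraint $\nu\le0$ to the system for $\Pi_H$, apply (2), and divide the right-hand side by the box constant. We obtain a boxed system

$$(F_N)\qquad Az\le c_N,\quad z\ge0,$$

which contains the rows $z\le\mathbf 1$. Its matrices are fixed and the vectors $c_N$ are bounded. By Lemma 2,

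$$(F_N)\text{ is solvable}\iff N\notin H. \tag{8}$$

**Theorem 3.** *There is a family satisfying the hypotheses of Theorem 1, with all entries of $a$ and $c$ positive, such that $\operatorname{val}(P_N)=1$ for $N\notin H$ and $\operatorname{val}(P_N)<1$ for $N\in H$. Thus it is undecidable whether the value of such a problem is at least 1.*

*Proof.* Let $B,K$ be the matrices of $(F_N)$. For nonnegative variables $\zeta=(z,\bar z,x,\bar x,y,s)$, consider

$$z+\bar z\le\mathbf 1, \tag{9}$$

$$x\le\int_0^tz,\qquad\bar x\le\int_0^t\bar z,\qquad x+y\le\mathbf 1, \tag{10}$$

$$B^+z+B^-\bar z+K^-x+K^+y+s\le c_N+B^-\mathbf 1+K^+\mathbf 1. \tag{11}$$

If (9) and (10) hold with equality, then (11) reads $Az+s\le c_N$. Consequently, some $\zeta\ge0$ satisfies all rows with equality if and only if $(F_N)$ is solvable.

The right-hand side of (11) is nonnegative. Indeed, each single row of $(F_N)$ is satisfied by some $z$ with $0\le z\le\mathbf 1$: the added row by $z=0$, and the other rows by the solution in Lemma 2(b). Every such $z$ satisfies $Az\ge-B^-\mathbf 1-K^+\mathbf 1$.

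Add the first scalar row of (9) to each row of (10) and (11). This does not change the set where all rows hold with equality. Write the resulting system as $\hat A\zeta\le\hat c$, with matrices $\hat B,\hat K$. These matrices are nonnegative, no column of $\hat B$ is zero, and all entries of $\hat c$ are positive. As the objective vector, take $\hat a=\hat B^T\mathbf 1$, whose entries are also positive.

Let $w^0(t)$ equal $2-t$ on the rows (9) and 1 on all other rows. Let $\iota$ be the vector equal to 1 in the columns of $z,\bar z$ and to 0 elsewhere. Then

$$\hat B^Tw^0(t)=\hat a+(1-t)\iota,\qquad\hat K^T\int_t^1w^0=(1-t)\iota,$$

so $\hat A^*w^0=\hat a$. Put $V_N=\int\langle\hat c,w^0\rangle$, which is a positive rational number computable from $N$. Every feasible $\zeta$ satisfies

$$\int\langle\hat a,\zeta\rangle=V_N-\int\langle w^0,\hat c-\hat A\zeta\rangle\le V_N .$$

Equality holds exactly when all rows hold with equality a.e. The feasible set is nonempty, closed, convex and bounded in $L^2$, so the maximum is attained. By (8), it equals $V_N$ if and only if $N\notin H$. Dividing $\hat c$ by $V_N$ completes the proof. ∎

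We turn to the KKT conditions. The qualification of [26] asks for a direction along which each constraint strictly decreases at almost every time when it is active. We use a stronger, uniform version.

**Definition 1.** Problem (P) satisfies the *uniform Mangasarian–Fromovitz constraint qualification* (UMFCQ) if there is a constant vector $v\ge\mathbf 1$ with $Av(t)\le-\mathbf 1$ for all $t\in[0,1]$.

**Theorem 4.** *There is a family with $c=0$ that satisfies UMFCQ and for which the following are equivalent:*

(i) *the origin is optimal for $(P_N)$;*

(ii) *there is a KKT multiplier at the origin;*

(iii) *there is a bounded KKT multiplier at the origin;*

(iv) *$N\notin H$.*

*Thus these properties are undecidable, although only the objective depends on $N$.*

*Proof.* Let $B,K,c_N$ be the data of $(F_N)$. Define $(P_N)$ by the matrices $-B^T,-K^T$, the right-hand side $0$, and the objective vector $-c_N$. After the change of time $t\mapsto1-t$, it becomes

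$$\max\ -\int\langle c_N,w\rangle\quad\text{s.t.}\quad A^*w\ge0,\quad w\ge0,\quad w\in L_m^\infty .$$

Under the same change, its dual constraints become $(F_N)$, and its dual objective is zero. So the KKT multipliers at the origin are the time reversals of the integrable solutions of $(F_N)$. These are bounded because $z\le\mathbf 1$. By (8), statements (ii), (iii) and (iv) are equivalent, and they imply (i).

If $N\in H$, apply Proposition 2 to $(F_N)$ with $a=0$ and $\gamma=0$. It gives a polynomial $w\ge0$ with $A^*w\ge0$ and $\int\langle c_N,w\rangle<0$. Hence (i) fails.

Finally, let $v$ equal $1+R$ on the rows $z\le\mathbf 1$ of $(F_N)$ and 1 on the other rows. Then $A^*v=A^*\mathbf 1+R\mathbf 1\ge\mathbf 1$ for large $R$. This is UMFCQ for $(P_N)$. ∎

We now ask when an optimal solution has a multiplier, and when the primal and dual values agree.

**Theorem 5.** *There are two families of problems with attained maxima such that, for $N\notin H$, the value is 1 and every optimal solution has a constant KKT multiplier. For $N\in H$ they behave as follows.*

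(a) *In the first family, which is boxed, $\operatorname{val}(P_N)=\operatorname{val}(D_N)=0$, but there is no KKT multiplier.*

(b) *In the second family, $\operatorname{val}(P_N)=0$ and $\operatorname{val}(D_N)=1$.*

*Proof.* Start from the system of Lemma 2 for $\Pi_H$. If $N\notin H$, it has a solution with $\nu\equiv0$. If $N\in H$, it is solvable and every solution has $\nu=1$ on $[\frac12,1]$.

Add a control $g$ with $0\le g\le1$ and a state $\lambda$ with $\dot\lambda=g$, $\lambda(0)=0$. In both families we maximize $\int g$. The constant vector $w$ equal to 1 on the row $g\le1$ and to 0 elsewhere is dual feasible with value 1. It is therefore a KKT multiplier whenever the primal maximum is 1.

**(a)** Add a state $\Lambda$ with

$$\dot\Lambda=\lambda,\qquad\Lambda(0)=0,\qquad\Lambda+\nu\le1 .$$

The control system is still bounded. If $N\notin H$, then $\nu\equiv0$, $g\equiv1$ gives the value 1.

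If $N\in H$, then $\int(1-t)g(t)\,dt=\Lambda(1)\le0$. So $g=0$ and the value is 0. By Proposition 2, the dual value is also 0. On the other hand, taking $g$ to be the indicator function of $[1-\delta,1]$ gives a $\delta^2/2$-feasible point with objective value $\delta$. If a dual feasible $w$ had value 0, then (1) would give

$$\delta\le\tfrac12\delta^2\int\langle\mathbf 1,w\rangle$$

for all small $\delta>0$, which is impossible.

**(b)** Instead of $\Lambda$, add states $\chi,\psi$ with $\dot\chi=\psi$, $\chi(0)=1$ and $\psi(0)=0$. Prescribe no bound for their derivatives, and impose

$$\lambda+u_0-1\le\chi\le u_0+1-\nu. \tag{12}$$

If $N\notin H$, then $\nu\equiv0$, $g\equiv1$, $\chi\equiv1$ gives the value 1.

Let $N\in H$. By (12), we have $\chi\ge\lambda$ on $I_{5k}$ and $\chi\le0$ on $I_{5k+1}$. Continuity gives $\lambda(t_{5k+1})\le0$ for every $k$, so $g=0$. The choice $g=0$ is feasible: take a smooth $\chi$ with values in $[0,1]$ that equals 1 near $t=0$ and vanishes on $[\frac12,1]$. Hence $\operatorname{val}(P_N)=0$.

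It remains to show that $\operatorname{val}(D_N)\ge1$. Let $z$ solve the system of Lemma 2, written in the form (2) with data $B,K,c$. Let $\varphi$ be a smooth probability density with compact support in $(0,1)$. For $0<\delta<\frac12$, put

$$z^\delta(t)=\int_0^1\varphi(\sigma)\,z\big((1-\delta)t+\delta\sigma\big)\,d\sigma .$$

Then $z^\delta$ is smooth and nonnegative, and $z^\delta\to z$ in $L^1$ as $\delta\to0$. Averaging the constraints gives

$$Bz^\delta(t)\le c+K\int_0^tz+O(\delta)$$

uniformly in $t$. So the violation of these constraints by $z^\delta$ tends to zero uniformly.

The component $u_0^\delta$ equals 1 near $t=0$, so we may take $g\equiv1$ and $\chi=u_0^\delta$. The first inequality in (12) then holds. The second is violated by at most $\|\nu^\delta-\nu\|_\infty\to0$, where $\nu^\delta$ is the state generated by $z^\delta$. Thus, for every $\varepsilon>0$, there is an $\varepsilon$-feasible point with objective value 1. By (1), $\operatorname{val}(D_N)\ge1$. ∎

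**Corollary 1.** *Let a semidecidable condition on the data be sufficient for the existence of KKT multipliers at the optimal solutions of boxed problems. Then it fails for some boxed problem that has a constant multiplier. Likewise, every semidecidable sufficient condition for $\operatorname{val}(P)=\operatorname{val}(D)$ fails for some problem in which both values are attained and equal.*

*Proof.* Otherwise the condition, applied to the corresponding family in Theorem 5, would hold exactly for $N\notin H$. This contradicts Proposition 1. ∎

Next we consider theorems of the alternative. Multipliers are often allowed to be measures, so we include that case. A *measure solution* of a bottleneck system is a finite nonnegative vector measure $z$ on $[0,1]$ such that

$$\int\langle A^*w,dz\rangle\le\int\langle c,w\rangle\,dt\qquad\text{for every continuous }w\ge0 .$$

Systems of the dual form become bottleneck systems under $t\mapsto1-t$, so the following theorem covers them too.

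**Theorem 6.**

(a) *The set of bottleneck systems that have a bounded solution is $\Sigma^0_2$-complete.*

(b) *No algorithm assigns to every bottleneck system $S$ a finite or infinite sequence of bottleneck systems $S_1^*,S_2^*,\dots$ such that $S$ has no bounded solution if and only if some $S_i^*$ has a bounded solution. This remains true if the systems $S_i^*$ are to be solved in measures.*

*Proof.* **(a)** A system has a bounded solution if and only if, for some positive integer $M$, it is solvable after the rows $z\le M\mathbf 1$ are added. By Proposition 2 with $a=0$ and $\gamma=0$, unsolvability of boxed systems is semidecidable. Hence the set is $\Sigma^0_2$.

For hardness, take the system of Lemma 2 for $\Pi_F$, which is solvable for every $N$. Add states $\chi,\psi$ with $\dot\chi=\psi$ and $\chi(0)=\psi(0)=0$. Prescribe no bound for their derivatives, and impose

$$0\le\chi\le1-u_3,\qquad\chi\ge\mu_{e_*}+u_1-1 .$$

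By Lemmas 1 and 2, these inequalities say exactly the following:

- $0\le\chi\le1$;
- $\chi=0$ on every interval $I_{5k+3}$;
- $\chi\ge32^{-k}$ on $I_{5k+1}$ whenever $e_k=e_*$.

If $W_N$ is finite, a finite sum of smooth bumps satisfies these requirements. Conversely, in any solution $\chi$ belongs to $C^1[0,1]$ and vanishes on intervals accumulating at 1. So $\chi(1)=\dot\chi(1)=0$, and

$$\chi(t_{5k+1})=o(1-t_{5k+1})=o(32^{-k}).$$

Thus $e_k=e_*$ for only finitely many $k$. The system is therefore solvable exactly when $N\in\mathrm{Fin}$, and Proposition 1 gives (a).

**(b)** We first check that solvability in measures is also $\Sigma^0_2$. The nonnegative vector measures of total mass at most $M$ form a convex weak* compact set. By the minimax theorem, none of them is a solution if and only if some continuous $w\ge0$ satisfies

$$\int\langle c,w\rangle\,dt+M\max_{j,t}\,(A^*w)_j^-(t)<0 .$$

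This inequality persists under small uniform perturbations. We may therefore restrict $w$ to rational polynomials that are positive on $[0,1]$, and the existence of such a $w$ is semidecidable. Quantifying over $M$ proves the claim.

Suppose that an algorithm as in (b) existed, in either version. An additional existential quantifier over $i$ preserves the class $\Sigma^0_2$. So the set of systems without a bounded solution would be $\Sigma^0_2$. By the reduction in (a), the complement of $\mathrm{Fin}$ would be $\Sigma^0_2$, contrary to Proposition 1. ∎

Finally, we record a consequence for constrained linear control.

**Corollary 2.** *There are an integer matrix $J$ with $J^2=0$ and rational polytopes $U,V$ for which the following question is undecidable. Given a rational point $\eta^0$, does*

$$\dot\eta\in J\eta+U,\qquad\eta(0)=\eta^0$$

*have a solution that stays in $V$ on $[0,1]$?*

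*Proof.* Use the data of $(F_N)$. Choose an integer $R$ that bounds the moduli of all entries of $c_N-Bz+Kx$, for all $N$ and all $z,x\in[0,1]^n$. Let $\eta=(x,y,f)$ and consider

$$\dot x=z,\qquad\dot y=0,\qquad\dot f=Bz+s-Kx-y,\qquad z\in[0,1]^n,\quad s\in[0,R]^m .$$

Here $J(x,y,f)=(0,0,-Kx-y)$, so $J^2=0$, and $U$ consists of the vectors $(z,0,Bz+s)$. Take

$$V=[0,1]^n\times[-R,R]^m\times\{0\},\qquad\eta^0=(0,c_N,0).$$

A trajectory stays in $V$ exactly when $Az+s=c_N$ a.e. The result follows from (8). ∎

## 4 Conclusion

Bellman's problem with constant rational data can simulate every counter program in one unit of time. This rules out a general finite solution method, even in Tyndall's class. For unrestricted data, it also rules out a semidecidable characterization of strong duality and a computable Farkas alternative of the kind described in Theorem 6. These limits are inherited by every class of nonlinear or non-smooth continuous-time problems that effectively contains (P).

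The integral term is essential. When $K=0$, the constraints are pointwise, as in [26], and (P) reduces to a finite linear program. Our examples are not separated, so they do not conflict with [18, 24]. In Tyndall's class we have excluded exact solution only, and not approximation. The matrices in our families are fixed but large, and the smallest dimension in which undecidability occurs remains to be determined.
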